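# Short proofs for gradients and frequency profiles of quantum re-uploading models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barthe and Pérez-Salinas gave two main results on quantum re-uploading models: absorption witnesses control the effect of data on gradient variances, and random models have vanishing high frequencies. We give a short proof of each. The gradient theorem follows, with its original constant and in a stronger form, from one estimate on a bilinear form. The frequency profile follows from averaging the circuit at two inputs. This identity gives the exact mean profile of both the state and the output function, for arbitrary real spectra. The original frequency theorem also asserts that the weights are Dirichlet distributed. We show that this assertion is false for every nontrivial generator: the weights have the asserted mean, but strictly smaller variance.

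## 1 Introduction

Quantum re-uploading (QRU) models are parameterized quantum circuits (PQCs) in which trainable gates alternate with gates that encode a classical input [2]. Two questions decide how useful they are. Trainability asks whether gradients are large enough to be measured, which fails on a barren plateau [3]. Expressivity asks which functions the model produces. These functions are trigonometric polynomials [4], so the second question concerns the weight carried by each frequency.

Barthe and Pérez-Salinas [1] address both questions. Their Theorem 3.1 compares the gradient variance of a QRU model with that of the same circuit without data, adapting the method of Holmes et al. [5]. Their Theorem 4.1 and its corollaries describe the frequency profile of a model with $L$ Haar-random layers by an $L$-fold convolution, which tends to a Gaussian of width proportional to $\sqrt L$. Mhiri et al. [6] later computed variances of Fourier coefficients by second-moment Haar integration and a recursion over partial spectra. Paul et al. [7] derived Gaussian asymptotics for the number of ways to generate each frequency.

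In this work we shorten both arguments. We prove [1, Theorem 3.1] in full, under the assumptions used in [1], by averaging the two halves of the circuit before comparing anything. For frequencies, we prove the convolution formula for the mean and its Gaussian limit without counting paths or using Weingarten calculus. The additional Dirichlet assertion in [1, Theorem 4.1] cannot be proved, because it is false. We replace it by a variance bound that is attained at $L=1$.

The ingredients have precedents. Two-copy averages and Hölder's inequality are used in [1, 5], and the double commutator below appears for 2-designs in [8]. Averaging a random product at two values of a Fourier variable is familiar from quantum walks with random coins [9, 10] and from randomly birefringent optical fibers [11]. The adjoint representation is a standard tool for barren plateaus [12, 13].

Section 2 fixes notation. Sections 3 and 4 state the results on gradients and on expressivity. Section 5 compares the arguments with earlier ones, and Section 6 concludes. Proofs are collected in Appendix A.

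## 2 Background

We work on $n\ge1$ qubits and put $N=2^n$. A QRU model and its hypothesis function are

$$
U(\boldsymbol\theta,x)=\prod_{j=1}^M e^{ig_jx}\,W_j\,e^{iV_j\theta_j},\qquad
h_{\boldsymbol\theta}(x)=\operatorname{Tr}\big(H\,U(\boldsymbol\theta,x)\,\rho_0\,U(\boldsymbol\theta,x)^\dagger\big). \tag{1}
$$

The factor $j=1$ acts first. The matrices $g_j,V_j,H$ are Hermitian, the $W_j$ are fixed unitaries, $\rho_0$ is a density matrix, and $x\in\mathbb R$. Setting $x=0$ gives the base PQC. We write $\mathbb E_\Theta$ and $\mathbb E_X$ for averages over parameters and over data, and $\partial_j=\partial/\partial\theta_j$.

We use three standard facts. First, Schatten norms are unitarily invariant and multiplicative under tensor products. For $1/p+1/q=1$ they satisfy

$$
|\operatorname{Tr}(AB)|\le\|A\|_p\|B\|_q,\qquad \|[A,B]\|_q\le2\|A\|_\infty\|B\|_q. \tag{2}
$$

Second, let $u$ be the image of a Haar-random element of a compact group in an irreducible unitary representation of dimension $d$. Schur's lemma gives

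$$
\mathbb E\,(uAu^\dagger)=\frac{\operatorname{Tr}A}{d}\,I\qquad\text{for every operator }A. \tag{3}
$$

This applies to $SU(N)$ acting on $\mathbb C^N$, and to $SU(N)$ acting by conjugation on traceless complex matrices. A $t$-design reproduces the Haar averages of polynomials of degree $(t,t)$ in the matrix entries and their conjugates. Hence a 1-design suffices in the first case and a 2-design in the second.

Third, let $Z$ be a sum of at most $L$ independent centered real variables, each of modulus at most $b>0$. Hoeffding's inequality [14] states that

$$
\operatorname{Prob}\big(|Z|\ge sb\sqrt L\big)\le2e^{-s^2/2}\qquad(s>0). \tag{4}
$$

## 3 Gradients in QRU models

### 3.1 Absorption witnesses

Fix $j$ and write $U=U_{\rm L}U_{\rm R}$, where $U_{\rm R}$ contains the gates that act strictly before $e^{iV_j\theta_j}$. Put

$$
\rho_j(x)=U_{\rm R}\,\rho_0\,U_{\rm R}^\dagger,\qquad H_j(x)=U_{\rm L}^\dagger H\,U_{\rm L}.
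$$

We keep the two assumptions used in [1, Sections 3.2–3.3 and Appendix A.1]:

- **(G1)** The parameters of $U_{\rm L}$ are independent of those of $U_{\rm R}$.
- **(G2)** $\mathbb E_\Theta\,\partial_jh_{\boldsymbol\theta}(x)=0$ for every $x$.

For example, (G2) holds when $\theta_j$ is independent of the other parameters and uniform over a period of its gate.

**Definition 3.1** (Absorption witnesses [1]). Let $R_x=\mathbb E_\Theta\big(\rho_j(x)^{\otimes2}\big)$ and $S_x=\mathbb E_\Theta\big(H_j(x)^{\otimes2}\big)$. The right and left witnesses are

$$
\mathcal B^{(2)}_{R,j}(\rho_0)=\mathbb E_X\|R_x-R_0\|_1,\qquad
\mathcal B^{(2)}_{L,j}(H)=\mathbb E_X\|S_x-S_0\|_1 .
$$

**Theorem 3.1** (Gradient bound). *For the model (1) under (G1) and (G2),*

$$
\Big|\mathbb E_X\operatorname{Var}_\Theta\big(\partial_jh_{\boldsymbol\theta}(x)\big)-\operatorname{Var}_\Theta\big(\partial_jh_{\boldsymbol\theta}(0)\big)\Big|
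\le4\|V_j\|_\infty^2\Big(\|H\|_\infty^2\,\mathcal B^{(2)}_{R,j}(\rho_0)+\|\rho_0\|_\infty^2\,\mathcal B^{(2)}_{L,j}(H)\Big). \tag{5}
$$

*Moreover, the last summand may be replaced by $\|\rho_0\|_p^2\,\mathbb E_X\|S_x-S_0\|_q$ for any $p,q\in[1,\infty]$ with $1/p+1/q=1$.*

See Appendix A.1 for the proof.

Inequality (5) is [1, Theorem 3.1]. For a pure input state, the choice $p=1$ improves it by measuring the left witness in operator norm. The gain can be exponential: each idle qubit added to a circuit multiplies $\|S_x-S_0\|_1$ by four and leaves $\|S_x-S_0\|_\infty$ unchanged.

### 3.2 Role of the zero-mean assumption

Section 3.1 of [1] describes its results as valid for any parameter distribution. Its proof uses (G2), however, and this assumption cannot be dropped. Let $\mathsf X,\mathsf Y,\mathsf Z$ be the Pauli matrices and take

$$
U=e^{-i\mathsf Yx}e^{i\mathsf X\theta_2}e^{i\mathsf Yx}e^{i\mathsf Y\theta_1},\qquad H=\mathsf X,\qquad\rho_0=|0\rangle\langle0|,\qquad j=1 .
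$$

Let $\theta_1=0$, let $\theta_2$ be uniform on $\{0,\pi/2\}$, and let $x=\pi/4$ be the only data point. Then $\rho_1(x)=\rho_0$ and $H_1(0)=\mathsf X$, while $H_1(\pi/4)=\pm\mathsf X$ with equal probabilities. Both witnesses vanish. Yet $\partial_1h$ equals $-2$ at $x=0$ and $\mp2$ at $x=\pi/4$, so the two variances are $0$ and $4$.

## 4 Expressivity in QRU models

### 4.1 Frequency representation

We now consider the layered model

$$
U(x)=e^{ig_Lx}u_L\cdots e^{ig_1x}u_1 \tag{6}
$$

with independent random unitaries $u_l$ and a pure input $\rho_0=|\psi_0\rangle\langle\psi_0|$. A circuit that ends with a trainable step is the case $g_L=0$. There are finite expansions

$$
\psi(x)=U(x)\psi_0=\sum_\omega c_\omega e^{i\omega x},\qquad
h(x)-\frac{\operatorname{Tr}H}{N}=\sum_\omega a_\omega e^{i\omega x},
$$

with $c_\omega\in\mathbb C^N$. The weight of the frequency $\omega$ is $p_\omega=\|c_\omega\|^2$, which is written $\sum_j|c_{j,k}|^2$ in [1].

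**Definition 4.1** (Spectrum kernel [1]). For a Hermitian operator $g$ in dimension $d$, let $\mathcal K_g(\lambda)$ be the multiplicity of the eigenvalue $\lambda$ divided by $d$.

For a finitely supported distribution $\mathcal K$ on $\mathbb R$, put $\widehat{\mathcal K}(s)=\sum_\lambda\mathcal K(\lambda)e^{i\lambda s}$. This transform turns convolutions into products, and $\widehat{\mathcal K}_g(s)=\operatorname{Tr}(e^{igs})/d$.

### 4.2 Vanishing high frequencies

Both frequency profiles come from the following identity.

**Lemma 4.1** (Two-point average). *Consider a product (6) in any dimension $d$, with independent unitaries $u_l$ that satisfy (3). For every fixed operator $A$ and all real $x,y$,*

$$
\mathbb E\big(U(x)\,A\,U(y)^\dagger\big)=\frac{\operatorname{Tr}A}{d}\Big(\prod_{l=1}^{L-1}\widehat{\mathcal K}_{g_l}(x-y)\Big)\,e^{ig_L(x-y)}. \tag{7}
$$

See Appendix A.2 for the proof.

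To describe the hypothesis function, put $H_0=H-(\operatorname{Tr}H/N)I$. We assume $H_0\ne0$, since otherwise $h$ is constant. For a generator $g$ with eigenvalues $\lambda_1,\dots,\lambda_N$ and orthonormal eigenvectors $|1\rangle,\dots,|N\rangle$, define two symmetric probability distributions,

$$
\mathcal Q_g(\omega)=\frac{\#\{(a,b):\lambda_a-\lambda_b=\omega\}-\delta_{\omega,0}}{N^2-1},\qquad
w_g(\omega)=\sum_{\lambda_a-\lambda_b=\omega}\frac{|\langle a|H_0|b\rangle|^2}{\|H_0\|_2^2}.
$$

We also put

$$
C_H=\frac{\|H_0\|_2^2}{N(N+1)}\le\frac{\|H\|_\infty^2}{N+1},\qquad
\kappa=\mathcal K_{g_1}*\cdots*\mathcal K_{g_L}.
$$

**Theorem 4.1** (Convolution). *Let $g_1,\dots,g_L$ be arbitrary Hermitian generators.*

*(a) If the $u_l$ are 1-designs, then $\mathbb E\,p_\omega=\kappa(\omega)$.*

*(b) If the $u_l$ are 2-designs, then*

$$
\mathbb E\big(a_\omega\overline{a_{\omega'}}\big)=\delta_{\omega,\omega'}\;C_H\,\big(\mathcal Q_{g_1}*\cdots*\mathcal Q_{g_{L-1}}*w_{g_L}\big)(\omega). \tag{8}
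$$

See Appendix A.3 for the proof.

Part (a) is the mean profile of [1, Lemma 4.1 and Theorem 4.1]. It needs neither Haar-random steps nor integer spectra. For $L=2$, $g_2=0$ and $\omega\ne0$, part (b) recovers the single-upload variance formula of [6].

**Corollary 4.1** (Vanishing high frequencies). *Let the $u_l$ be 2-designs, and let every $g_l$ equal a fixed traceless $g\ne0$. Put*

$$
\sigma_g^2=\frac{\operatorname{Tr}g^2}{N},\qquad\tau_g^2=\frac{2N^2}{N^2-1}\,\sigma_g^2 .
$$

*As $L\to\infty$, the law of $\omega/\sqrt L$ under the weights $\mathbb E\,p_\omega$ converges weakly to $\mathcal N(0,\sigma_g^2)$. Under the weights $\mathbb E|a_\omega|^2/C_H$ it converges weakly to $\mathcal N(0,\tau_g^2)$. For every $L$ and $s>0$,*

$$
\sum_{|\omega|\ge s\|g\|_\infty\sqrt L}\mathbb E\,p_\omega\le2e^{-s^2/2},\qquad
\sum_{|\omega|\ge2s\|g\|_\infty\sqrt L}\mathbb E|a_\omega|^2\le2C_H\,e^{-s^2/2}.
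$$

See Appendix A.4 for the proof.

Thus frequencies of order $L$ are available, but almost all the expected weight lies at frequencies of order $\sqrt L$.

### 4.3 Fluctuations of the weights

Theorem 4.1 of [1] further asserts that, for Haar-random steps, the vector $(p_\omega)$ has the Dirichlet law with parameters $\kappa(\omega)$. These parameters sum to one, so that law would give

$$
\operatorname{Var}(p_\omega)=\tfrac12\,\kappa(\omega)\big(1-\kappa(\omega)\big). \tag{9}
$$

The weights are in fact more concentrated.

**Theorem 4.2** (Fluctuations). *If the $u_l$ are 2-designs, then for every real function $f$,*

$$
\operatorname{Var}\Big(\sum_\omega f(\omega)\,p_\omega\Big)\le\frac{\operatorname{Var}_{\omega\sim\kappa}f(\omega)}{N+1},
$$

*with equality for $L=1$. In particular, $\operatorname{Var}(p_\omega)\le\kappa(\omega)(1-\kappa(\omega))/(N+1)$.*

See Appendix A.5 for the proof.

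Since $N+1\ge3$, this contradicts (9) at every depth, as soon as one generator is not a multiple of the identity.

Changing the Dirichlet parameters does not repair the assertion. For one qubit with $L=2$, $g_1=g_2=\mathsf Z$ and Haar-random steps,

$$
p_2=|\langle0|u_2|0\rangle|^2\,|\langle0|u_1|\psi_0\rangle|^2
$$

is a product of two independent uniform variables on $[0,1]$. Its density $-\ln s$ is not a beta density, whereas the marginals of a Dirichlet law are beta distributed.

### 4.4 Lipschitz expressivity

Theorems 4.2 and 4.3 of [1] concern $\sum_\omega|\omega||a_\omega|$, an upper bound on the Lipschitz constant. They are derived from the Dirichlet law, as is Corollary 4.2 of [1], and we do not claim those statements. The derivative itself can be bounded directly.

**Theorem 4.3** (Derivatives). *In the setting of Corollary 4.1, for every $x$,*

$$
\mathbb E\,h'(x)^2=C_H\Big((L-1)\,\tau_g^2+\sum_\omega\omega^2w_g(\omega)\Big).
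$$

*If in addition the $u_l$ are Haar distributed and $g$ has integer spectrum, then for $s>0$,*

$$
\operatorname{Prob}\Big(\sup_x|h'(x)|>2\|g\|_\infty\|H\|_\infty\big(2+s\sqrt L\big)\Big)\le2\big\lceil2\pi L^2\|g\|_\infty\big\rceil\,e^{-s^2/2}.
$$

See Appendix A.6 for the proof.

For fixed $g$ and $H$, the root-mean-square slope therefore has order $\sqrt L$. In the Haar case with integer spectrum, the Lipschitz constant is $O(\sqrt{L\log L})$ with probability tending to one.

## 5 Discussion

The proof of the gradient bound in [1] expands the squared derivative under three nested averages. It moves the commutator between the observable and the state, obtains two remainders of different forms, and estimates them separately. Our proof shares with it the step of adding and subtracting a mixed term, and the use of Hölder's inequality. The saving comes from averaging first. The variance is then a fixed bilinear form evaluated at two deterministic matrices. The commutator never moves, and one estimate covers both remainders in every Schatten norm.

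For frequencies, [1] follows the distribution of the coefficients through the circuit, and [6] follows second moments through partial spectra. In Lemma 4.1 only one scalar passes from a layer to the next, and Fourier coefficients are extracted once, at the end. The output function needs no separate integration, because conjugation by a re-uploading circuit is again a re-uploading circuit. Incommensurable spectra need no separate treatment either.

All these statements concern random parameters. They do not rule out large high-frequency components after training.

## 6 Conclusions

The absorption-witness theorem expresses the continuity of a bilinear form, and the mean frequency profile is the Fourier expansion of a product of normalized traces. The first observation proves the gradient theorem of [1] in full and strengthens it. The second proves that high frequencies vanish, with exact profiles at every depth. That conclusion does not need the Dirichlet law originally used to derive it, which is false.

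## A Proofs

### A.1 Proof of Theorem 3.1

Since $\partial_jU_{\rm L}=iU_{\rm L}V_j$, we have $\partial_jh_{\boldsymbol\theta}(x)=-i\operatorname{Tr}\big(\rho_j(x)[V_j,H_j(x)]\big)$. Square this and average. By (G1) and (G2),

$$
\operatorname{Var}_\Theta\big(\partial_jh_{\boldsymbol\theta}(x)\big)=\beta(R_x,S_x),\qquad
\beta(R,S)=-\operatorname{Tr}\big(R\,[V_j\otimes I,[I\otimes V_j,S]]\big).
$$

The form $\beta$ is bilinear, and (2) gives $|\beta(R,S)|\le4\|V_j\|_\infty^2\|R\|_p\|S\|_q$ for all conjugate $p,q$. Convexity of norms gives $\|S_x\|_\infty\le\|H\|_\infty^2$ and $\|R_0\|_p\le\|\rho_0\|_p^2$. Hence

$$
\begin{aligned}
|\beta(R_x,S_x)-\beta(R_0,S_0)|&=|\beta(R_x-R_0,S_x)+\beta(R_0,S_x-S_0)|\\
&\le4\|V_j\|_\infty^2\Big(\|H\|_\infty^2\|R_x-R_0\|_1+\|\rho_0\|_p^2\|S_x-S_0\|_q\Big).
\end{aligned}
$$

Averaging over $x$ proves the theorem, and $(p,q)=(\infty,1)$ is (5). ∎

### A.2 Proof of Lemma 4.1

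By (3), averaging over $u_l$ turns $e^{ig_lx}u_l\,B\,u_l^\dagger e^{-ig_ly}$ into $(\operatorname{Tr}B/d)\,e^{ig_l(x-y)}$. The trace of the result is $\widehat{\mathcal K}_{g_l}(x-y)\operatorname{Tr}B$. By independence we may apply this for $l=1,\dots,L$ in turn, starting from $B=A$. ∎

### A.3 Proof of Theorem 4.1

(a) Take the trace of (7) with $A=\rho_0$:

$$
\sum_{\omega,\omega'}\mathbb E\langle c_{\omega'}|c_\omega\rangle\,e^{i\omega x-i\omega'y}=\prod_{l=1}^L\widehat{\mathcal K}_{g_l}(x-y)=\sum_\omega\kappa(\omega)\,e^{i\omega(x-y)} .
$$

Distinct exponentials are linearly independent, so their coefficients agree.

(b) Give the traceless complex matrices the inner product $\langle A,B\rangle=\operatorname{Tr}(A^\dagger B)$. This space has dimension $d=N^2-1$. On it, conjugation by $U(x)$ is a product $\mathcal U(x)$ of the form (6). Its random steps are the conjugations by $u_l$, which satisfy (3). Its Hermitian generators are $G_l=[g_l,\cdot\,]$.

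On the full matrix space, $[g,\cdot\,]$ has the orthonormal eigenvectors $|a\rangle\langle b|$, with eigenvalues $\lambda_a-\lambda_b$. Restricting to traceless matrices removes one zero eigenvalue. Therefore

$$
\mathcal K_{G_l}=\mathcal Q_{g_l},\qquad\langle H_0,e^{iG_Ls}H_0\rangle=\|H_0\|_2^2\,\widehat w_{g_L}(s).
$$

Put $r=\rho_0-I/N$. Then $\sum_\omega a_\omega e^{i\omega x}=\langle H_0,\mathcal U(x)r\rangle$ and $\|r\|_2^2/d=1/(N(N+1))$. Apply Lemma 4.1 to $\mathcal U$ and the rank-one operator $r\langle r,\cdot\,\rangle$, and take the diagonal matrix element at $H_0$:

$$
\sum_{\omega,\omega'}\mathbb E\big(a_\omega\overline{a_{\omega'}}\big)\,e^{i\omega x-i\omega'y}
=C_H\,\widehat w_{g_L}(x-y)\prod_{l=1}^{L-1}\widehat{\mathcal Q}_{g_l}(x-y).
$$

Comparing coefficients gives (8). ∎

### A.4 Proof of Corollary 4.1

By Theorem 4.1, each normalized profile is the law of a sum of $L$ independent centered variables. For the state, these have law $\mathcal K_g$, variance $\sigma_g^2$ and modulus at most $\|g\|_\infty$. For the function, all have modulus at most $2\|g\|_\infty$, and all but one have law $\mathcal Q_g$, whose variance is $\sum_{a,b}(\lambda_a-\lambda_b)^2/(N^2-1)=\tau_g^2$. The exceptional summand tends to zero after division by $\sqrt L$. The central limit theorem gives the limits, and (4) gives the tails. ∎

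### A.5 Proof of Theorem 4.2

Let $\phi$ be a unit vector, $F$ a Hermitian matrix and $u$ a 2-design. Equation (3), and Theorem 4.1(b) with $L=1$ and $g_1=0$, give

$$
\mathbb E\langle u\phi|F|u\phi\rangle=\frac{\operatorname{Tr}F}{N},\qquad
\operatorname{Var}\langle u\phi|F|u\phi\rangle=\frac1{N+1}\left(\frac{\operatorname{Tr}F^2}{N}-\frac{(\operatorname{Tr}F)^2}{N^2}\right). \tag{10}
$$

Both identities are trivial when $F$ is scalar. The choice $F=f(g_1)$, $\phi=\psi_0$ proves the case $L=1$, with equality.

For the induction step, let $c_\nu,p_\nu,\kappa$ describe the first $L$ layers, and append a layer $e^{igx}u$. Let $P_\lambda$ be the spectral projectors of $g$. The new coefficients $c'_\omega=\sum_\lambda P_\lambda u\,c_{\omega-\lambda}$ are orthogonal sums. With $\phi_\nu=c_\nu/\|c_\nu\|$ this gives

$$
Z:=\sum_\omega f(\omega)\,p'_\omega=\sum_{\nu:\,p_\nu>0}p_\nu\,\langle u\phi_\nu|f(\nu I+g)|u\phi_\nu\rangle .
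$$

Taking $f=1$ shows inductively that the weights sum to one.

Let $m(\nu)$ and $v(\nu)$ be the mean and variance of $f(\nu+\lambda)$ for $\lambda\sim\mathcal K_g$. Condition on the first $L$ layers. By (10), $Z$ has conditional mean $\sum_\nu p_\nu m(\nu)$. By (10) and convexity of the square, its conditional variance is at most $\sum_\nu p_\nu v(\nu)/(N+1)$. The law of total variance, Theorem 4.1(a) and the induction hypothesis applied to $m$ yield

$$
\operatorname{Var}Z\le\frac{\mathbb E_\kappa v+\operatorname{Var}_\kappa m}{N+1}=\frac{\operatorname{Var}_{\kappa*\mathcal K_g}f}{N+1}.
$$

The last equality is the law of total variance for $f(\nu+\lambda)$. ∎

### A.6 Proof of Theorem 4.3

By (8), $\mathbb E\,h'(x)^2=\sum_\omega\omega^2\,\mathbb E|a_\omega|^2$. Second moments of centered distributions add under convolution, which proves the first claim.

For the second claim, put $b=2\|g\|_\infty\|H\|_\infty$ and fix $x$. Define $T_L=I$ and $T_{l-1}=T_l\,e^{igx}u_l$. By invariance of Haar measure, $T_{L-1},\dots,T_0$ are independent and Haar distributed. We have $\psi(x)=T_0\psi_0$, and the product rule gives

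$$
h'(x)=\sum_{l=1}^L\big\langle\psi(x)\big|\,i[H,T_l\,g\,T_l^\dagger]\,\big|\psi(x)\big\rangle .
$$

Each term has modulus at most $b$. Given $T_0$, the terms with $l<L$ are independent. They are centered by (3), because $g$ is traceless. By (4), the probability that $|h'(x)|>b(1+s\sqrt L)$ is at most $2e^{-s^2/2}$.

The function $h$ is $2\pi$-periodic, and the product rule gives $|h''|\le4L^2\|g\|_\infty^2\|H\|_\infty$. Choose $\lceil2\pi L^2\|g\|_\infty\rceil$ equally spaced points in a period. Every $x$ lies, modulo $2\pi$, within $1/(2L^2\|g\|_\infty)$ of one of them. Hence $\sup_x|h'(x)|$ exceeds the maximum over these points by at most $b$. A union bound completes the proof. ∎
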